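# Abel-Type Equations with Rough Kernels: Sharp Conditions for Uniqueness and for Recovery from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how rough the factor $k$ in the equation $\int_0^x k(x,y)(x-y)^{-\alpha}f(y)\,dy=g(x)$, $0\le\alpha<1$, may be. Let $k$ equal 1 on the diagonal and have modulus of continuity $O(\omega)$ jointly in both variables, with $\omega$ concave. Integrable solutions are unique for all such $k$ if and only if $\omega$ satisfies an Osgood condition. When $\omega(t)/t^{1-\alpha}$ is nonincreasing, the condition reads $\int_0\omega(t)^{-1/(1-\alpha)}dt=\infty$. When the condition fails, a positive kernel of the class annihilates an infinite-dimensional space of smooth inputs.

We then treat the noisy equation with known kernel, uniform random design, inputs in a Sobolev ball, and errors with finite variance and Fisher information. The minimax risk tends to zero for every kernel of the class if and only if the Osgood condition holds. It has the same order as for the pure Abel equation, for every kernel of the class, if and only if $\omega(t)=o((t\log(1/t))^{1-\alpha})$.

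Finally, planar Radon transforms with positive rotation invariant weights of Hölder class $1/2$ are injective on integrable functions supported in a disc, and no smaller exponent suffices.

## 1. INTRODUCTION

The classical way of solving the Abel-type equation

$$
g(x)=(Kf)(x):=\frac1{\Gamma(1-\alpha)}\int_0^x\frac{k(x,y)}{(x-y)^{\alpha}}\,f(y)\,dy,\qquad 0\le x\le1, \tag{1.1}
$$

where $0\le\alpha<1$ and $k(x,x)=1$, goes back to Volterra [18]. A derivative of order $1-\alpha$ turns (1.1) into an equation of the second kind. This works when $k$ is differentiable in $x$, and more generally when it is Hölder continuous in $x$ of an order larger than $1-\alpha$; see [11] and [15, Section 31]. More recently, de Hoop and Ilmavirta [3] studied Lipschitz kernels with a view to seismic tomography, and Della Valle and Pouchol [4] studied regularization in Hilbert scales. Smooth kernels that degenerate on the diagonal are treated in [16, 19].

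Some regularity is indispensable. Quinto [14] proved the injectivity of rotation invariant Radon transforms with smooth positive weights by reducing them to equations like (1.1). Goncharov and Novikov [9, 10] showed that this fails for weights that are merely continuous. To our knowledge, the boundary between these two kinds of result has not been located, even for Volterra's equation of the first kind ($\alpha=0$).

The question also arises for noisy data. Garza, Hall, and Ruymgaart [8] proposed a series estimator that needs no spectral information, and they singled out irregular kernels as a main motivation. Their analysis concerns $k\equiv1$. In that case the optimal mean integrated squared error (MISE) for inputs with $r$ derivatives has order $n^{-2r/(2r+3-2\alpha)}$; see also Donoho [6]. This leaves open how irregular the kernel can be before this rate, or recovery itself, is lost to every method.

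We answer both questions for each concave modulus of continuity $\omega$, imposed on $k$ jointly in its two variables. As an illustration, take $\omega(t)=(t\log^{a}(1/t))^{1-\alpha}$ near 0, with $a\ge0$. Under the statistical assumptions of Section 5 the results are as follows.

- If $a<1$, the solution is unique and every kernel has the rate of the pure Abel equation.
- If $a=1$, the solution is unique and some polynomial rate holds, but its exponent can be arbitrarily small.
- If $a>1$, uniqueness can fail, even for $C^\infty$ inputs.

In particular, the critical Hölder exponent is $1-\alpha$, and uniqueness holds at that exponent.

The positive results do not pass through an equation of the second kind. We measure the input in a norm of negative order. The regularity of $k$ in $y$ then controls the fine scales of the input, and its regularity in $x$ controls the coarse ones.

Two ideas are borrowed from differential equations. Truncation at a scale adapted to the size of the solution belongs to the circle of Osgood's theorem [12]. Analogous thresholds occur for hyperbolic equations with log-Lipschitz coefficients [2] and for backward parabolic equations [5]. Our counterexamples are chains of oscillating packets, as are those of Pliś [13] and of [9, 10]. The point here is to tune the chain so that it meets the uniqueness theorem exactly.

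Section 2 contains the basic inequality. Uniqueness and stability are proved in Section 3, and the converse in Section 4. The noisy equation is the subject of Section 5, and Radon transforms that of Section 6.

## 2. PRELIMINARIES

Write $\beta:=1-\alpha\in(0,1]$ and $\Delta:=\{(x,y):0\le y\le x\le1\}$. A *modulus* is a bounded, continuous, concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega\not\equiv0$. Thus $\omega$ is nondecreasing and $\omega(t)/t$ is nonincreasing. Let $\mathcal K(\omega)$ be the set of real functions $k$ on $\Delta$ with

$$
k(x,x)=1,\qquad |k(z)-k(z')|\le\omega(|z-z'|),
$$

and put $\mathcal C(\omega):=\bigcup_{M>0}\mathcal K(M\omega)$. Define

$$
L(t):=\max\Big\{1,\ \sup_{s\ge t}\frac{\omega(s)}{s^\beta}\Big\},\qquad
\ell(t):=L(t)^{1/\beta},\qquad
\Psi(a,b):=\int_a^b\frac{dt}{t\,\ell(t)}. \tag{2.1}
$$

The functions $L$ and $\ell$ are nonincreasing, and $\Psi(a,b)<0$ for $b<a$. Our *Osgood condition* is

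$$
\Psi(0,1)=\infty. \tag{2.2}
$$

If $\omega(t)/t^\beta$ is nonincreasing near 0, which is automatic for $\alpha=0$, then (2.2) is equivalent to $\int_0^1\omega(t)^{-1/\beta}dt=\infty$. We also need the number

$$
\Lambda:=\limsup_{t\downarrow0}\frac{\omega(t)^{1/\beta}}{t\log(1/t)}\in[0,\infty].
$$

It follows directly from (2.1) that

$$
b>\Lambda\quad\text{implies}\quad\ell(t)\le b\log(1/t)\ \text{ for all small }t. \tag{2.3}
$$

Hence $\Lambda<\infty$ implies (2.2). Replacing $\omega$ by $M\omega$ does not affect (2.2), and it multiplies $\Lambda$ by $M^{1/\beta}$.

Fix $1\le p<\infty$. Functions on $[0,1]$ are extended by zero to the left, and $t_+^{\gamma-1}$ means 0 for $t\le0$. We write

$$
(I^\gamma v)(x):=\frac1{\Gamma(\gamma)}\int_0^x(x-y)^{\gamma-1}v(y)\,dy,\qquad
(D_hv)(x):=v(x)-v(x-h),
$$

and $[v](x):=\|v\|_{L^p(0,x)}$. The letters $C$ and $c$ denote generic positive constants. Young's inequality gives

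$$
\|I^\beta v\|_p\le2\|v\|_p,\qquad \|D_hI^\beta v\|_p\le Ch^\beta\|v\|_p. \tag{2.4}
$$

The first lemma is a truncated form of Marchaud's inversion formula [15, Sections 5 and 6].

**Lemma 2.1.** *There are a constant $c_\beta>0$ and a function $\kappa$ with $\int_0^\infty(1+t)|\kappa(t)|\,dt<\infty$ such that, for $f\in L^p$, $F=I^\beta f$, and $\eta>0$,*

$$
f=c_\beta\int_\eta^\infty D_t^2F\,\frac{dt}{t^{1+\beta}}+\int_0^\infty\kappa(t)\,D_{\eta t}f\,dt. \tag{2.5}
$$

**Proof.** Put $q(x):=\{x_+^{\beta-1}-2(x-1)_+^{\beta-1}+(x-2)_+^{\beta-1}\}/\Gamma(\beta)$. Then $D_t^2F$ is the convolution of $f$ with $t^{\beta-1}q(\cdot/t)$. For $x>0$ let

$$
\kappa_0(x):=\int_1^\infty q(x/t)\,\frac{dt}{t^2}
=\frac{x^\beta-2(x-1)_+^\beta+(x-2)_+^\beta}{\Gamma(\beta+1)\,x}.
$$

This function is $O(x^{\beta-1})$ at 0 and $O(x^{\beta-3})$ at infinity. If $\beta=1$ it vanishes for $x>2$. So $(1+x)\kappa_0(x)$ is integrable in every case.

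The Laplace transform of $\kappa_0$ at $z>0$ equals $\int_z^\infty(1-e^{-t})^2t^{-1-\beta}dt$. Letting $z\downarrow0$ shows that $\int\kappa_0>0$. Choose $c_\beta$ so that $\kappa:=c_\beta\kappa_0$ has integral 1. By Fubini's theorem the first term on the right of (2.5) is $\int_0^\infty\kappa(t)f(\cdot-\eta t)\,dt$, and (2.5) follows. ∎

Letting $\eta\downarrow0$ in (2.5) recovers the fact that $I^\beta$ is injective.

Now write $K=I^\beta+R$, where $(Rv)(x)=\int_0^x\rho(x,y)v(y)\,dy$, and set $\rho(x,y):=0$ for $y\ge x$. We shall use the following property of $\rho$: for $0\le y<x\le1$ and $h>0$,

$$
\begin{aligned}
&\max\{|\rho(x,y)-\rho(x-h,y)|,\ |\rho(x,y)-\rho(x,y+h)|\}\\
&\qquad\le\omega(h)\{(x-y)^{\gamma-1}+(x-y-h)_+^{\gamma-1}\}.
\end{aligned} \tag{2.6}
$$

**Lemma 2.2.** *If $k\in\mathcal K(\omega)$, then (2.6) holds with $\gamma=\beta$.*

**Proof.** With $d=x-y$ we have $\rho=(k-1)d^{\beta-1}/\Gamma(\beta)$, where $\Gamma(\beta)\ge1$ and $|k-1|\le\omega(d)$. This settles the case $h\ge d$, in which both shifted values vanish. If $d':=d-h>0$, either difference is at most

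$$
\omega(h)d^{\beta-1}+\omega(d')(d'^{\,\beta-1}-d^{\beta-1})
\le\omega(h)d^{\beta-1}+\omega(d)\frac hd\,d'^{\,\beta-1}.
$$

Finally, $\omega(d)h/d\le\omega(h)$. ∎

The next inequality underlies all our positive results. We allow $\gamma\ne\beta$ for use in Section 6.

**Theorem 2.1.** *Let a measurable, possibly complex, kernel $\rho$ satisfy (2.6) for some $0<\gamma\le1$, and let $0<\sigma<\beta$. For $\|f\|_p\le1$ put $F=I^\beta f$, $g=F+Rf$, and*

$$
u(x):=\sup_{h>0}h^{-\sigma}[D_hF](x).
$$

*Then $u$ is bounded and nondecreasing, $u(0)=0$, and $\|F\|_p\le u(1)$. There is a constant $C_0=C_0(\beta,\gamma,\sigma)$ such that, whenever $\eta>0$ and $\eta^\beta\ge\|g\|_p$,*

$$
u(x)\le C_0L(\eta)\{(I^\gamma u)(x)+\eta^{\beta-\sigma}\},\qquad0\le x\le1, \tag{2.7}
$$

*and*

$$
\|F\|_p\le2C_0L(\eta)\,\eta^{\beta-\sigma}\exp\{(2C_0L(\eta))^{1/\gamma}\}. \tag{2.8}
$$

**Proof.** The first assertions follow from (2.4) and from the fact that $D_hF=F$ on $[0,1]$ for $h\ge1$. Taking $h=1$ in (2.6) shows that $R$ is bounded on $L^p$.

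The two differences in (2.6) are the kernels of $D_hR$ and $RD_h$. Minkowski's inequality gives $[I^\gamma|v|]\le I^\gamma[v]$. Hence $[D_hRv]$ and $[RD_hv]$ are both at most $C\omega(h)I^\gamma[v]$. Since $[D_tv]\le2[v]$, it follows that

$$
[D_hRD_tv]\le C\,\omega(\min(h,t))\,I^\gamma[v],\qquad h,t>0. \tag{2.9}
$$

For $h\le\eta$, (2.4) gives $h^{-\sigma}[D_hF]\le C\eta^{\beta-\sigma}$. For $h>\eta$ we write $D_hF=D_hg-D_hRf$, note that $[D_hg]\le2\eta^\beta$, and insert (2.5). By (2.9) and the inequality $\omega(\eta t)\le(1+t)\omega(\eta)$, the second term of (2.5) contributes at most $C\omega(\eta)\le CL(\eta)\eta^\beta$.

For the first term we apply (2.9) to $v=D_tF$, which satisfies $[v]\le t^\sigma u$. Since $\min(h,t)\ge\eta$, this term contributes at most

$$
CL(\eta)\,I^\gamma u\int_0^\infty\min(h,t)^\beta\,t^{\sigma-1-\beta}\,dt
=CL(\eta)\Big(\frac1\sigma+\frac1{\beta-\sigma}\Big)h^\sigma I^\gamma u.
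$$

Division by $h^\sigma$ yields (2.7).

Now put $\lambda=(2C_0L(\eta))^{1/\gamma}$ and $U=\sup_xe^{-\lambda x}u(x)$. Then $(I^\gamma u)(x)\le U\lambda^{-\gamma}e^{\lambda x}$. So (2.7) gives $U\le U/2+C_0L(\eta)\eta^{\beta-\sigma}$, which proves (2.8). ∎

## 3. UNIQUENESS AND STABILITY UNDER THE OSGOOD CONDITION

Inequality (2.8) uses one scale $\eta$ on the whole interval. To reach the Osgood threshold we let $\eta$ increase with $x$.

**Theorem 3.1.** *There is a constant $C_1>0$, depending only on $\alpha$, with the following property. If $k\in\mathcal K(\omega)$, $0<\|f\|_p\le1$, and $\|Kf\|_p\le\delta$ with $0<\delta\le1$, then*

$$
\Psi\Big(\delta,\ \big(\tfrac12\|I^\beta f\|_p\big)^{4/\beta}\Big)\le C_1. \tag{3.1}
$$

*If moreover $\Lambda=0$, then for every $0<\epsilon<1$,*

$$
\|I^\beta f\|_p\le C(\alpha,\omega,\epsilon)\,\delta^{1-\epsilon}. \tag{3.2}
$$

*Under (2.2), the operator $K$ is injective on $L^1(0,1)$ for every $k\in\mathcal C(\omega)$.*

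**Proof.** Apply Theorem 2.1 with $\gamma=\beta$ and $\sigma=\beta/2$. Put $\eta_m:=2^{-4m/\beta}$, so that $\eta_m^{\beta-\sigma}=4^{-m}$. Let $M\ge0$ be the largest integer with $\eta_M^\beta\ge\delta$.

Call $m\in\{0,\dots,M\}$ *good* if $4C_0L(\eta_m)\le2^m$. For good $m$, (2.7) gives

$$
u\le C_0L(\eta_m)I^\beta u+\tfrac14\,2^{-m}. \tag{3.3}
$$

Define $c_0$ by $c_0^\beta=\Gamma(\beta+1)/(4C_0)$. Let $\tau_m:=c_0/\ell(\eta_m)$ if $m$ is good, and $\tau_m:=0$ otherwise. Put

$$
x_m:=\min(1,\tau_m+\dots+\tau_M),\qquad x_{M+1}:=0.
$$

We show by downward induction that

$$
u(x_m)\le2^{-m}. \tag{3.4}
$$

This is clear for $m=M+1$. If $m$ is not good, then $x_m=x_{m+1}$ and there is nothing to prove. Let $m$ be good. For $j\ge m$ we have $\tau_j^\beta\le c_0^\beta/L(\eta_m)$. Splitting $[0,x_m]$ into the intervals $[x_{j+1},x_j]$, we obtain

$$
C_0L(\eta_m)(I^\beta u)(x_m)
\le C_0L(\eta_m)\sum_{j=m}^M\frac{u(x_j)\,\tau_j^\beta}{\Gamma(\beta+1)}
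\le\tfrac14\{u(x_m)+2^{-m}\}.
$$

Together with (3.3), this proves (3.4).

Let $m\ge0$ be the least integer with $2^{-m}<\|F\|_p$. Since $0<\|F\|_p\le2$, we have $\eta_m\ge(\|F\|_p/2)^{4/\beta}$. Also $\eta_{M+1}<\delta^{1/\beta}\le\delta$. It therefore suffices to bound $\Psi(\eta_{M+1},\eta_m)$, and we may assume $m\le M$.

Because $u(1)>2^{-m}$, (3.4) forces $x_m<1$. Separating the good indices from the others gives

$$
\Psi(\eta_{M+1},\eta_m)
\le\frac{4\log2}\beta\sum_{j=m}^M\frac1{\ell(\eta_j)}
\le\frac{4\log2}\beta\Big\{\frac1{c_0}+\sum_{j\ge0}(4C_02^{-j})^{1/\beta}\Big\}=:C_1.
$$

This proves (3.1). Under (2.2), a nonzero solution of $Kf=0$ would contradict (3.1) as $\delta\downarrow0$.

For (3.2), use (2.8) with $\sigma=\beta\epsilon/2$ and $\eta=\delta^{1/\beta}$. Then $\eta^{\beta-\sigma}=\delta^{1-\epsilon/2}$, and $\ell(\eta)=o(\log(1/\delta))$ by (2.3). ∎

**Remark 3.1.** For uniqueness, the normalization $k(x,x)=1$ may be replaced by $k(x,x)\ne0$ on $[0,1]$. Division by $k(x,x)$ only multiplies the modulus by a constant.

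## 4. KERNELS THAT ANNIHILATE SMOOTH INPUTS

We place oscillating packets side by side. The kernel is then perturbed so that each packet cancels the output of its right-hand neighbor.

**Lemma 4.1.** *For each integer $Q\ge1$ there is a constant $A=A(\alpha,Q)\ge1$ with the following property. Let $J\subset[0,1]$ be a closed interval, and let $m$ run through the integers from $m_1$ to $m_2\le\infty$. Let $h_m$ and $\tau_m$ be positive nonincreasing sequences with*

$$
h_m\le\tau_m,\qquad\tau_m\ge\frac{Ah_m}{\omega(h_m)^{1/\beta}},\qquad\sum_m\tau_m\le|J|. \tag{4.1}
$$

*Then there are $C^\infty$ functions $f_m$ with disjoint supports in $J$, and $C^\infty$ functions $k_m$ on $\Delta$ for $m>m_1$, with these properties.*

(i) *With constants depending only on $Q$ and $j$,*

$$
\|f_m^{(j)}\|_\infty\le C_j2^{-m}h_m^{-1-j}\quad(j\ge0),\qquad\|f_m\|_2\ge c\,2^{-m}.
$$

*Moreover, $|\int vf_m|\le h_m^Q\|v^{(Q)}\|_\infty\|f_m\|_1$ for $v\in C^Q[0,1]$.*

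(ii) *The function $k_m$ vanishes near the diagonal and wherever $f_m(y)=0$, and*

$$
|k_m(z)-k_m(z')|\le\tfrac12\,\omega(h_m)\min(1,|z-z'|/h_m).
$$

(iii) *The kernel $k=1+\sum_mk_m$ belongs to $\mathcal K(\omega)$, and $K(f_{m_1}+\dots+f_m)=I^\beta f_m$ for every $m$.*

**Proof.** Take adjacent intervals $J_m\subset J$ of lengths $\tau_m$, with $J_{m+1}$ immediately to the left of $J_m$. Fix a nonzero $\phi\in C_c^\infty(0,1)$ that is orthogonal to all polynomials of degree less than $Q$.

In the right half of $J_m$ choose $\lfloor\tau_m/h_m\rfloor$ nonoverlapping cells of length $h_m/2$. On each cell let $f_m$ be the copy of $\phi$ rescaled to that cell and multiplied by

$$
a_m:=2^{-m}h_m^{-\beta}\tau_m^{\beta-1}.
$$

Put $f_m=0$ elsewhere. Then $2^{-m}/\tau_m\le a_m\le2^{-m}/h_m$ and $\|f_m\|_2^2\asymp a_m^2\tau_m$. This gives the first two bounds in (i). The third follows from Taylor's formula on each cell.

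Let $V$ be smooth and supported in $J_m$, with $|V'|\le a$ and $|V|\le ah$. Split the integral $(I^\beta V')(x)$ at $x-h$ and integrate the left piece by parts. This gives $|I^\beta V'|\le Cah^\beta$. If $x$ lies at distance $e>0$ to the right of $J_m$, integration by parts also gives $|(I^\beta V')(x)|\le ah\,e^{\beta-1}$. Both bounds apply with $h=h_m$ to $V'=f_m$, with $a=Ca_m$, and to $V'=f_m'$, with $a=Ca_m/h_m$.

Put $F_m:=I^\beta f_m$, so that $F_m'=I^\beta f_m'$. Let $y\in J_{m+1}$ and $d=x-y$. Then $F_m(x)=0$ for $d\le\tau_m/2$, and

$$
d^{1-\beta}\{|F_m(x)|+h_m|F_m'(x)|\}\le C2^{-m}. \tag{4.2}
$$

Indeed, for $d\le4\tau_m$ the first bound gives $C\tau_m^{1-\beta}a_mh_m^\beta=C2^{-m}$. For $d>4\tau_m$ we have $e\ge d/2$, and the second bound gives $Ca_mh_m\le C2^{-m}$.

Now define, for $m>m_1$,

$$
k_m(x,y):=-\Gamma(\beta)\,(x-y)^{1-\beta}F_{m-1}(x)\,\frac{f_m(y)}{\|f_m\|_2^2}.
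$$

On its support we have $h_m\le h_{m-1}\le\tau_{m-1}\le2(x-y)$. Hence (4.2) and (4.1) yield

$$
|k_m|+h_m|\nabla k_m|\le\frac{C2^{-m}}{a_m\tau_m}
=C\Big(\frac{h_m}{\tau_m}\Big)^\beta\le CA^{-\beta}\omega(h_m).
$$

This proves (ii) when $A$ is large enough.

By concavity, the bound in (ii) is at most $\omega(|z-z'|)/2$. At each point at most one $k_m$ is nonzero, so $k\in\mathcal K(\omega)$. Finally, $F_{m-1}(x)\ne0$ only when $x$ is to the right of $J_m$. Therefore $Kf_m=F_m-F_{m-1}$ for $m>m_1$, while $Kf_{m_1}=F_{m_1}$. Summation gives (iii). ∎

Suppose that $\ell(t)\to\infty$ as $t\downarrow0$. For small $t$, let $h(t)$ be the smallest maximizer of $\omega(s)/s^\beta$ over $s\ge t$. Then $h(t)$ is nondecreasing and tends to 0 with $t$. Consequently, for any nonincreasing sequence $t_m$ of sufficiently small positive numbers, the choice

$$
h_m:=h(t_m)\ge t_m,\qquad\tau_m:=A/\ell(t_m) \tag{4.3}
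$$

gives nonincreasing sequences that satisfy the first two conditions in (4.1).

**Theorem 4.1.** *Let $0\le\alpha<1$ and let $\omega$ be a modulus. The operator $K$ is injective on $L^1(0,1)$ for every $k\in\mathcal C(\omega)$ if and only if (2.2) holds. If (2.2) fails, then for every $\epsilon>0$ there is a $k\in\mathcal K(\omega)$ with $|k-1|\le\epsilon$ such that $K$ vanishes on an infinite-dimensional subspace of $C_c^\infty(0,1)$.*

**Proof.** Sufficiency is contained in Theorem 3.1.

If (2.2) fails, then $\sum_j1/\ell(2^{-j})<\infty$. Choose positive integers $n_j\to\infty$ with $\sum_jn_j/\ell(2^{-j})<\infty$. Let $t_1,t_2,\dots$ be the nonincreasing sequence in which $2^{-j}$ occurs $n_j$ times. Then $\sum_m1/\ell(t_m)<\infty$ and $\log(1/t_m)=o(m)$.

Given a closed interval $J\subset(0,1)$, use (4.3) with $Q=1$ and $m_2=\infty$. Take $m_1$ so large that (4.1) holds and $\omega(h_{m_1})\le\epsilon$. By Lemma 4.1(i), the series $f=\sum_mf_m$ converges in every $C^j$ norm, and $f\ne0$. By (iii), $Kf=\lim_mI^\beta f_m=0$. By (ii), $|k-1|\le\epsilon$.

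Carry out this construction in infinitely many disjoint intervals and add the perturbations. At each point at most one term is still nonzero, so the resulting kernel lies in $\mathcal K(\omega)$. Each perturbation acts only on the input in its own interval. Hence all the functions $f$ are annihilated. ∎

## 5. OPTIMAL ERROR RATES FOR THE NOISY EQUATION

We use the sampling model of [8]. The data are $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where

$$
Y=(Kf)(X)+\varepsilon,
$$

$X$ is uniform on $[0,1]$, and the kernel is known. The error $\varepsilon$ is independent of $X$ and has mean zero and finite variance. It has an absolutely continuous density $\psi$ with finite Fisher information $I_\psi$. This last assumption is needed only for the lower bounds.

Fix an integer $r\ge1$, and let $\mathcal F$ be the unit ball of the Sobolev space $H^r(0,1)$. Write $\|\cdot\|$ for the $L^2$ norm and for operator norms on $L^2$. The minimax MISE is

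$$
\mathcal R_n(k):=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|^2.
$$

Generic constants may now depend on $\alpha$, $r$, $\omega$, and $\psi$, but not on $n$ or on $k\in\mathcal K(\omega)$.

Our estimators have the form used in [8], with a finite rank operator $S$ in place of the exact inverse. If $(e_j)$ is an orthonormal basis of the range of $S$, put

$$
\hat f_S:=\sum_j\Big\{\frac1n\sum_{i=1}^nY_i\,(S^*e_j)(X_i)\Big\}e_j.
$$

Then $E\hat f_S=SKf$. The outputs $Kf$, $f\in\mathcal F$, are uniformly bounded, so

$$
E\|\hat f_S-f\|^2\le\|SKf-f\|^2+Cn^{-1}\|S\|_{\rm HS}^2, \tag{5.1}
$$

where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Let $P_N$ be the orthogonal projection onto the piecewise polynomials of degree less than $r$ on $N$ equal intervals. It has rank $rN$, and $\|f-P_Nf\|\le CN^{-r}$ on $\mathcal F$.

The squared Hellinger distance between the laws of the sample under $f$ and $\tilde f$ is at most $nI_\psi\|K(f-\tilde f)\|^2/4$. Assouad's lemma [17, Theorem 2.12] therefore takes the following form. Suppose that $e_1,\dots,e_N$ are orthonormal and that $a\sum_j\theta_je_j\in\mathcal F$ for all $\theta\in\{0,1\}^N$. Then, with an absolute constant $c_*>0$,

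$$
nI_\psi a^2\max_j\|Ke_j\|^2\le1\quad\text{implies}\quad\mathcal R_n(k)\ge c_*Na^2. \tag{5.2}
$$

In particular, for $f\in\mathcal F$,

$$
nI_\psi\|Kf\|^2\le1\quad\text{implies}\quad\mathcal R_n(k)\ge c_*\|f\|^2. \tag{5.3}
$$

We need three lemmas. The first is a standard stability estimate for the pure Abel operator (compare [11]). The second is an instance of Douglas's factorization lemma [7].

**Lemma 5.1.** *For $f\in\mathcal F$ we have $\|f\|^{1+\beta/r}\le C\|I^\beta f\|$.*

**Proof.** Splitting the integral at $t$ and using Sobolev interpolation gives

$$
\|D_tf\|^2\le t\|f\|_\infty^2+2t\|f\|\|f'\|
\le Ct\|f\|\|f\|_{H^1}\le Ct\|f\|^{2-1/r}.
$$

So (2.5) yields $\|f\|\le C\eta^{-\beta}\|I^\beta f\|+C\eta^{1/2}\|f\|^{1-1/(2r)}$. Take $\eta=c\|f\|^{1/r}$ with $c$ small. ∎

**Lemma 5.2.** *Suppose that $f\in\mathcal F$ and $\|Kf\|\le\delta$ together imply $\|f\|\le\Omega$. Then there is an operator $G$ on $L^2$ with $\|G\|\le\Omega/\delta$ and $\|f-GKf\|\le\Omega$ for all $f\in\mathcal F$.*

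**Proof.** By homogeneity, the map $(f,Kf/\delta)\mapsto f$ from a closed subspace of $H^r\oplus L^2$ into $L^2$ has norm at most $\Omega$. Extend it by zero on the orthogonal complement to an operator $B$. Put $Gg:=B(0,g/\delta)$. Then $f-GKf=B(f,0)$. ∎

**Lemma 5.3.** *Let $k\in\mathcal K(\omega)$ and $M\in\mathbb N$. Then $I^\beta$ is within $CM^{-\beta}$ of an operator of rank at most $M$. The remainder $R=K-I^\beta$ is within $C\omega(1/M)M^{-\beta/2}$ of an operator $R_M$ of rank at most $2M$. If $\Lambda<\infty$, then $\|R-R_M\|\le CM^{-5\beta/4}$.*

**Proof.** Put $h=1/M$, and let $E_M$ average over $M$ equal intervals. By Jensen's inequality,

$$
\|(1-E_M)F\|^2\le2h^{-1}\int_0^h\|D_tF\|^2dt.
$$

With (2.4), this gives the first assertion.

By Lemma 2.2, the kernel of $(1-E_M)R$ is bounded in absolute value by $\omega(h)\chi(x-y)$, where

$$
\chi(d):=d_+^{\beta-1}+h^{-1}\int_{-h}^h(d+s)_+^{\beta-1}ds.
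$$

The part of this kernel on $\{x-y\le2h^{1/2}\}$ has operator norm at most $C\omega(h)h^{\beta/2}$, by Young's inequality. The remaining part is bounded by $C\omega(h)h^{(\beta-1)/2}$, and so is its Hilbert–Schmidt norm. It is therefore within $C\omega(h)h^{(\beta-1)/2}M^{-1/2}$ of an operator of rank at most $M$. Adding $E_MR$ to that operator gives $R_M$.

Finally, $\Lambda<\infty$ implies $\omega(t)\le Ct^{3\beta/4}$. ∎

**Theorem 5.1.** *Let $0\le\alpha<1$ and let $\omega$ be a modulus. In the model above the following hold.*

(a) *$\mathcal R_n(k)\to0$ for every $k\in\mathcal C(\omega)$ if and only if (2.2) holds.*

(b) *Every $k\in\mathcal C(\omega)$ admits a $\theta>0$ with $\mathcal R_n(k)=O(n^{-\theta})$ if and only if $\Lambda<\infty$.*

(c) *$\mathcal R_n(k)\asymp n^{-2r/(2r+3-2\alpha)}$ for every $k\in\mathcal C(\omega)$ if and only if $\Lambda=0$.*

*When one of these conditions holds, the corresponding conclusion is uniform over $k\in\mathcal K(\omega)$.*

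**Proof.** None of the three conditions changes when $\omega$ is multiplied by a constant. For sufficiency we may thus assume $k\in\mathcal K(\omega)$.

*Step 1: part (a), and sufficiency in (b).* Assume (2.2), and define $\zeta_n>n^{-1/4}$ by $\Psi(n^{-1/4},\zeta_n)=C_1$. Then $\zeta_n\to0$. If $f\in\mathcal F$ and $\|Kf\|\le n^{-1/4}$, Lemma 5.1 and (3.1) give

$$
\|f\|^2\le C\|I^\beta f\|\le C\zeta_n^{\beta/4}.
$$

Take $G$ from Lemma 5.2 with $\delta=n^{-1/4}$, and put $S=P_NG$ with $N=\lceil n^{1/2}\rceil$. By (5.1),

$$
\mathcal R_n(k)\le C\{N^{-2r}+\zeta_n^{\beta/4}(1+Nn^{-1/2})\}\le C\zeta_n^{\beta/4}. \tag{5.4}
$$

This proves sufficiency in (a). Necessity follows from Theorem 4.1 and (5.3). If $\Lambda<b<\infty$, then (2.3) gives $\zeta_n\le n^{-\exp(-bC_1)/4}$ for large $n$. This proves sufficiency in (b).

*Step 2: the upper bound in (c).* Let $\Lambda=0$ and $N=\lceil n^{1/(2r+2\beta+1)}\rceil$. Estimate (3.2) loses a small power. We use Lemma 5.3 to confine that loss to few directions.

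Define $\vartheta\in(0,1)$ by $(1-\vartheta)(r+5\beta/4)=r+\beta$, and put $M=\lceil N^{1-\vartheta}\rceil$. The operator $T:=R_M(1-P_M)+RP_M$ has rank at most $(r+2)M$. For $f\in\mathcal F$,

$$
\|(R-T)f\|=\|(R-R_M)(1-P_M)f\|\le CN^{-r-\beta}. \tag{5.5}
$$

Apply Lemmas 5.1 and 5.2 to $I^\beta$ with $\delta=N^{-r-\beta}$. Apply them also to $K$ with $\delta=N^{-r-\beta-\vartheta/2}$, using (3.2) with $\epsilon$ so small that $\delta^{1-\epsilon}\le N^{-r-\beta}$. We obtain operators $G_0$ and $G$ with

$$
\|G_0\|\le CN^\beta,\qquad\|G\|\le CN^{\beta+\vartheta/2},
$$

$$
\|f-G_0I^\beta f\|+\|f-GKf\|\le CN^{-r},\qquad f\in\mathcal F.
$$

By (5.5), $G_0Kf=f+G_0Tf+O(N^{-r})$ in $L^2$, uniformly on $\mathcal F$. Let $\Pi$ be the orthogonal projection onto the range of $G_0T$, and put

$$
S:=P_N\{(1-\Pi)G_0+\Pi G\}.
$$

Then $\|SKf-f\|\le CN^{-r}$ on $\mathcal F$, and

$$
\|S\|_{\rm HS}\le(rN)^{1/2}\|G_0\|+((r+2)M)^{1/2}\|G\|\le CN^{\beta+1/2}.
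$$

Now (5.1) gives $\mathcal R_n(k)\le CN^{-2r}$. This is the required bound, since $2\beta+1=3-2\alpha$.

*Step 3: the matching lower bound.* Keep the same $N$. By Lemma 5.3, $K$ is within $CN^{-\beta}$ of an operator of rank at most $3N$. Hence the span of $\cos(\pi jx)$, $1\le j\le4N$, contains orthonormal functions $e_1,\dots,e_N$ with $\|Ke_j\|\le CN^{-\beta}$. On that span $\|f\|_{H^r}\le CN^r\|f\|$. So (5.2) applies with $a=cN^{-r-1/2}$ and gives $\mathcal R_n(k)\ge cN^{-2r}$.

*Step 4: a chain at a single scale.* Fix $Q$, the constant $A$ of Lemma 4.1, and a closed interval $J$ with $\Lambda|J|>2AQ$. There are arbitrarily small $h$ with

$$
\omega(h)^{1/\beta}\ge2AQ|J|^{-1}h\log(1/h).
$$

For such $h$, apply Lemma 4.1 with

$$
h_m=h,\qquad\tau_m=\frac{|J|}{2Q\log(1/h)},
$$

$$
m_1=\lceil(r+2)\log_2(1/h)\rceil,\qquad m_2=m_1+\lfloor2Q\log(1/h)\rfloor-1.
$$

Write $f^h=\sum_mf_m$ and $k^h=\sum_mk_m$. Then $\|f^h\|_{H^r}\le Ch$ and $\|f^h\|^2\ge ch^{2r+4}$. The operator with factor $1+k^h$ maps $f^h$ to a function of norm at most $C2^{-m_2}/h\le Ch^{Q+r+1}$. Here the constants may depend on $Q$.

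For small $h$ we therefore have $f^h\in\mathcal F$ and $\|f^h\|^2\ge h^{2r+5}$, and this output has norm at most $h^Q$. Moreover,

$$
|k^h(z)-k^h(z')|\le\omega(h)\min(1,|z-z'|/h). \tag{5.6}
$$

By (5.3), for small $h$ and $n=\lceil h^{-Q}\rceil$, every kernel with $\|Kf^h\|\le3h^Q$ satisfies

$$
\mathcal R_n(k)\ge c_*n^{-(2r+5)/Q}. \tag{5.7}
$$

*Step 5: necessity in (b).* Let $\Lambda=\infty$. Carry out Step 4 for $Q=1,2,\dots$ in disjoint intervals and add the perturbations, as in the proof of Theorem 4.1. This gives one kernel in $\mathcal K(\omega)$ that satisfies (5.7) along a sequence $n_Q\to\infty$. It admits no polynomial rate.

*Step 6: necessity in (c).* Let $\Lambda>0$. Fix $Q$ with $(2r+5)/Q<2r/(2r+2\beta+1)$. After multiplying $\omega$ by a constant we may assume $\Lambda>2AQ$. We use Step 4 with $J=[0,1]$ at scales $s_1>s_2>\cdots$, and put $k:=1+\sum_ik^{s_i}$.

Choose $s_i$ recursively, so small that

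$$
\omega(s_i)\le\min\{\tfrac12\omega(s_{i-1}),\ \tfrac14s_{i-1}^Q\},\qquad
\frac{\omega(s_i)}{s_i}\ge2\,\frac{\omega(s_{i-1})}{s_{i-1}}. \tag{5.8}
$$

This is possible because $\omega(h)/h\to\infty$ along the scales of Step 4.

We also require that the terms $k^{s_j}$ with $j<i$ together contribute at most $s_i^Q$ to $\|Kf^{s_i}\|$. Their integral kernels vanish near the diagonal, so they are smooth on $[0,1]^2$ when extended by zero. By the last bound in Lemma 4.1(i), their contribution is $O(s_i^{Q+1})$, with a constant depending only on the earlier choices. So this requirement can be met.

By (2.4), (5.6), and (5.8), the terms with $j>i$ contribute at most $2\sum_{j>i}\omega(s_j)\le s_i^Q$. Thus $\|Kf^{s_i}\|\le3s_i^Q$, and (5.7) holds for infinitely many $n$.

Finally, summing separately over $s_i\le t$ and $s_i>t$, we get from (5.8) that

$$
\sum_i\omega(s_i)\min(1,t/s_i)\le4\omega(t).
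$$

Hence $k\in\mathcal K(4\omega)$, and the rate in (c) fails for this kernel. ∎

Between the two thresholds, the worst risk over the class is governed by the integral $\Psi$ itself. Put $\mathcal R_n^*:=\sup_{k\in\mathcal K(\omega)}\mathcal R_n(k)$.

**Theorem 5.2.** *There are positive constants $b_0$, $c_2$, and $C_2$, depending only on $\alpha$ and $r$, with the following property. If (2.2) holds and $\ell(t)\ge b_0\log(1/t)$ for all small $t$, then*

$$
c_2\le\Psi(1/n,\mathcal R_n^*)\le C_2\qquad\text{for all large }n.
$$

**Proof.** Take $b_0\ge1$. For $a\ge1$ and small $t$, the hypothesis gives

$$
\Psi(t^a,t)\le b_0^{-1}\log a. \tag{5.9}
$$

By (5.4), $\mathcal R_n^*\le\zeta_n^{\beta/5}$ for large $n$. Splitting the integral at $n^{-1/4}$ and $\zeta_n$, we obtain

$$
\Psi(1/n,\mathcal R_n^*)\le\log4+C_1+\log(5/\beta).
$$

For the lower bound, use (4.3) with $Q=1$, $J=[0,1]$, $t_m=2^{-m/(r+2)}$, and $m_2=\lceil\log_2n\rceil$. Let $m_1$ be the least positive integer with $\sum_{m=m_1}^{m_2}A/\ell(t_m)\le1$. Since $\ell(t)\to\infty$ as $t\downarrow0$, we have $m_1\le m_2$ for large $n$. By (2.2), $m_1\to\infty$.

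The function $f=\sum_mf_m$ of Lemma 4.1 satisfies

$$
\|f\|_{H^r}\le Ct_{m_1},\qquad\|f\|^2\ge c\,4^{-m_1},\qquad\|Kf\|\le Cn^{-2/3}.
$$

Put $t=t_{m_1-2}$. Then (5.3) gives $\mathcal R_n^*\ge t^{2r+5}$ for large $n$. By the minimality of $m_1$,

$$
1<\sum_{m=m_1-1}^{m_2}\frac A{\ell(t_m)}\le\frac{A(r+2)}{\log2}\,\Psi(t_{m_2},t).
$$

Since $t_{m_2}\ge1/n$, (5.9) yields

$$
\Psi(1/n,\mathcal R_n^*)\ge\frac{\log2}{A(r+2)}-\frac{\log(2r+5)}{b_0}.
$$

The right side is positive when $b_0$ is large enough. ∎

**Remark 5.1.** Let $\omega(t)=(bt\log(1/t))^{1-\alpha}$ near 0, with $b\ge b_0$. Then Theorem 5.2 says that, for large $n$,

$$
n^{-\exp(-c_2b)}\le\mathcal R_n^*\le n^{-\exp(-C_2b)}.
$$

At this modulus the constant in the regularity assumption thus enters the exponent of the rate. We do not determine the best values of $c_2$ and $C_2$. The least favorable kernel in Theorem 5.2 may depend on $n$, whereas the counterexamples in Theorem 5.1 are fixed kernels.

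## 6. AN APPLICATION TO WEIGHTED RADON TRANSFORMS

Identify the plane with $\mathbb C$. Let $w$ be a positive continuous function on the closed unit disc. For an integrable function $f$ supported in that disc, put

$$
(\mathcal T_wf)(\xi,\theta):=\int w(\xi,s)\,f\big((\xi+is)e^{i\theta}\big)\,ds,\qquad0\le\xi\le1.
$$

This is the Radon transform with a rotation invariant weight. The invariance matters: without it, Boman [1] showed that injectivity can fail for smooth positive weights. The next result locates the Hölder threshold between Quinto's theorem [14] and the planar example of [10].

**Theorem 6.1.** (a) *Let $w$ be Hölder continuous of order $1/2$, and let $0<\xi_0<1$. If $\mathcal T_wf=0$ almost everywhere on $\{\xi>\xi_0\}$, then $f=0$ almost everywhere on $\{|z|>\xi_0\}$. In particular, $\mathcal T_w$ is injective on the integrable functions supported in the disc.*

(b) *There are a positive weight $w$, Hölder continuous of every order less than $1/2$, and a nonzero radial $C^\infty$ function $f$ supported in the open disc, such that $\mathcal T_wf\equiv0$.*

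**Proof.** (a) Let $f_l(\varrho)$ be the $l$th Fourier coefficient of $\theta\mapsto f(\varrho e^{i\theta})$. Then $\varphi(y):=f_l(\sqrt{1-y})$ is integrable on $[0,1]$. Take the $l$th Fourier coefficient of $\mathcal T_wf$ and substitute $x=1-\xi^2$, $y=x-s^2$. For almost all $x<1-\xi_0^2$ we obtain

$$
\int_0^x\frac{V(\sqrt{1-x},\sqrt{x-y})}{\sqrt{x-y}}\,\varphi(y)\,dy=0,
$$

where

$$
V(\xi,s):=\frac1{2w(\xi,0)}\sum_\pm w(\xi,\pm s)\,e^{\pm il\arctan(s/\xi)}.
$$

The function $V$ is Hölder continuous of order $1/2$ on $\{\xi\ge\xi_0\}$, and $V(\xi,0)=1$.

Because of the square root $\sqrt{x-y}$, Lemma 2.2 is not sufficient here. We verify (2.6) directly for $\rho=(V-1)(\pi d)^{-1/2}$, where $d=x-y$. We have $|V-1|\le Cd^{1/4}$. So for $h\ge d$,

$$
|\rho|\le Cd^{-1/4}\le C\min(h,1)^{1/2}d^{-3/4}.
$$

If $d'=d-h>0$, either shift in (2.6) moves the argument of $V$ by at most $Chd^{-1/2}$. Arguing as in Lemma 2.2, either difference is then at most

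$$
C(hd^{-1/2})^{1/2}d^{-1/2}+Cd'^{\,-1/4}\,h/d
\le Ch^{1/2}\big(d^{-3/4}+d'^{\,-3/4}\big).
$$

After rescaling $[0,1-\xi_0^2]$ to $[0,1]$, Theorem 2.1 applies with $p=1$, $\beta=1/2$, $\gamma=1/4$, $\omega(h)=C\min(h,1)^{1/2}$, and $g=0$. Here $L$ is bounded. Letting $\eta\downarrow0$ in (2.8) shows that $I^{1/2}\varphi$, and hence $\varphi$, vanishes on that interval. Since $l$ was arbitrary, (a) follows.

(b) Take $\alpha=1/2$ and a modulus equal to $t^{1/2}\log(1/t)$ near 0. Condition (2.2) fails. Theorem 4.1 supplies a positive $k\in\mathcal K(\omega)$ and a nonzero $\varphi\in C_c^\infty(0,1)$ with $K\varphi=0$. Put

$$
w(\xi,s):=k(1-\xi^2,\,1-\xi^2-s^2),\qquad f(z):=\varphi(1-|z|^2).
$$

Then $w$ has modulus of continuity $O(\omega)$, and $(\mathcal T_wf)(\xi,\theta)=\sqrt\pi\,(K\varphi)(1-\xi^2)=0$. ∎
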